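# A globally polynomial method for ℓ_p pseudo-solutions of linear inequalities, with doubly logarithmic dependence on accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic method for minimizing the $\ell_p$ norm of the violation of $m$ linear inequalities in $n$ unknowns, for arbitrary real data and $1<p<\infty$. It needs no starting point. It returns an exact minimizer of the objective with each term reweighted by a factor within $\varepsilon$ of 1. It uses $O(nm^2+m^\kappa\log\log(1/\varepsilon))$ exact arithmetic operations, comparisons and real powers. Here $\kappa$ is a large absolute constant, and the bound depends neither on the coefficients nor on $p$. For $p=2$, no reweighting and no powers are needed. For $p=3$, the doubly logarithmic factor is necessary for algorithms using rational constants, arithmetic, comparisons, and real square and cube roots. The method calls a recent strongly polynomial algorithm for linear programming.

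**Keywords:** system of linear inequalities, pseudo-solution, $\ell_p$ regression, arithmetic complexity, convergence rate

## 1. Introduction

We study the system

$$A\cdot x-b\le 0_m, \tag{1}$$

where $A$ is a real $m\times n$ matrix with rows $a_i^T$ and $b\in R^m$. Write $r_i(x)=\langle a_i,x\rangle-b_i$ and $t_+=\max\{t,0\}$. An *$\ell_p$ pseudo-solution* of (1), for $1<p<\infty$, is a minimizer of

$$\varphi_p(x)=\sum_{i=1}^m r_i(x)_+^p. \tag{2}$$

If (1) is solvable, its pseudo-solutions are its solutions. Otherwise they give the smallest correction of $b$ that makes it solvable. Pairs of opposite inequalities give $\ell_p$ regression.

For $p=2$, a finite method goes back to Han (1980). Evtushenko, Szkatuła and Tretyakov (2021, Theorem 4) find a pseudo-solution in $O(m^3n^3)$ operations, provided that the starting point is sufficiently close to one. Neither the required distance nor the time their gradient method takes to reach it is bounded in terms of $m$ and $n$.

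The ninth problem of Smale (1998) has since been answered by OpenAI (2026), and Li, Tang and Fang (2026) solve a linear program in $O(nm^2+m^{50})$ operations. This decides whether (1) is solvable, but the objective (2) is not piecewise linear.

For convex quadratic objectives, the bound of Kozlov, Tarasov and Khachiyan (1980) depends on the bit length of the data. Végh (2016) removed this dependence for separable costs on network flows. Cui, Li and Miao (2026) treat separable quadratic costs with a bound depending on the encoding length of the integer constraint matrix only.

For other exponents, Hochbaum and Shanthikumar (1990) obtain bounds that depend on the subdeterminants and on $\log(1/\varepsilon)$. The regression methods of Bubeck et al. (2018) and Adil et al. (2019) are fast in the dimensions, and their bounds also grow at least like $\log(1/\varepsilon)$. Renegar (1987) showed that doubly logarithmic dependence on accuracy is the right order for zeros of one polynomial. Hochbaum (1994) used his lower bound to exclude strongly polynomial methods for general separable convex problems.

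The present paper reaches doubly logarithmic dependence for (2), in every dimension and without a condition number. Given $A,b,p$ and $0<\varepsilon\le1/4$, our method finds $x$ and $w$ such that

$$x\ \text{ minimizes }\ \sum_{i=1}^m w_i\,r_i(\cdot)_+^p,\qquad |w_i-1|\le\varepsilon\ \text{ for all } i, \tag{3}$$

in

$$O\big(nm^2+m^\kappa\log\log(1/\varepsilon)\big) \tag{4}$$

operations, counting a real power as one operation (Theorem 5). The constants are absolute. Guarantee (3) applies to each inequality separately, however small its violation is, and it implies a relative error of at most $3\varepsilon$ in (2). For $p=2$ all $w_i$ equal 1, so the method is exact and polynomial without the closeness assumption of the 2021 theorem. For $p\ne2$ we know of no earlier bound of the form (4), even for regression.

Section 2 collects the inequalities and a counting argument. Section 3 finds the magnitude of the largest violation and derives the quadratic programming subroutine we need. Section 4 contains the main algorithm. Section 5 discusses limitations and proves the lower bound.

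## 2. Definitions and theoretical results

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers, or an evaluation of $t^\alpha$ with $t>0$. The only exponents used are rational functions of $p$. The norm $\|\cdot\|$ is Euclidean, and an empty maximum is 0. We use the following result as a black box.

**Theorem 1** (OpenAI, 2026; in this form Li, Tang and Fang, 2026, Theorem 1). *A linear program with real data, $m$ inequalities and $n$ variables can be solved deterministically in $O(nm^2+m^{50})$ operations, without powers. The algorithm returns an optimal solution or a certificate of infeasibility or unboundedness.*

A *standard program* is the minimization of

$$Q(z)=\ell(z)+\|Cz-d\|^2$$

over a polyhedron $Z$, where $\ell$ is affine and nonnegative on $Z$. Put

$$\nu=\min\{1,p-1\},\qquad \psi(t)=t_+^p/\nu,\qquad \xi(t)=t_+^{p/2}.$$

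If $Z\ne\varnothing$ and the $r_i$ are affine, then $Q+\sum_i\psi(r_i)$ attains its minimum on $Z$. Indeed, the triples $(\ell(z),Cz-d,y)$ with $z\in Z$ and $y\ge r(z)_+$ form a polyhedron, on which $Q+\sum_i\psi(y_i)$ is continuous and coercive.

For $c>0$, let $\psi_c$ be the second-order Taylor polynomial of $\psi$ at $c$, and let $\xi_c$ be the first-order Taylor polynomial of $\xi$ at $c$.

**Lemma 1.** *(a) For all real $t,u$,*

$$\psi(t)-\psi(u)-\psi'(u)(t-u)\ge(\xi(t)-\xi(u))^2,$$

*and the same inequality holds for the pair $\psi_c,\xi_c$.*

*(b) Write $t=c(1+2\tau/p)$, so that $\xi_c(t)=\xi(c)(1+\tau)$. If $|\tau|\le1/8$, then $t>0$ and*

$$|\xi(t)-\xi_c(t)|\le\xi(c)\tau^2,\qquad |\psi'(t)-\psi_c'(t)|\le8\xi(c)\xi'(c)\tau^2\le8\tau^2\psi'(t).$$

*(c) If $|\xi(t)-\xi(c)|\le e\le\xi(c)/16$, then $|\tau|\le2e/\xi(c)$.*

**Proof.** (a) Kittaneh and Manasrah (2010) showed that, for $\alpha,\beta\ge0$ and $0<h<1$,

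$$h\alpha+(1-h)\beta-\alpha^h\beta^{1-h}\ge\min\{h,1-h\}(\sqrt\alpha-\sqrt\beta)^2.$$

For $t,u\ge0$, take $h=1/p$, $\alpha=t^p$, $\beta=u^p$ and multiply by $p/\nu$. Replacing a negative $t$ or $u$ by 0 does not increase the left side of (a) and does not change the right side. For the second pair, note that $(p-1)/\nu\in[p/2,p]$, which gives $\psi''(c)/2\ge\xi'(c)^2$.

(b) Every $u$ between $c$ and $t$ has $|\ln(u/c)|\le1/(3p)$. Hence $(u/c)^\alpha\in[1/2,2]$ whenever $|\alpha|\le2p$. It follows that the second derivative of $(1+2\tau/p)^{p/2}$ in $\tau$ is at most 2 in absolute value, and that $|\psi'''(u)|\le2p^3c^{p-3}$. Apply Taylor's formula, and use $\xi(c)\xi'(c)=pc^{p-1}/2\le\psi'(t)$.

(c) The case $e=0$ is clear. Otherwise, (b) shows that $|\xi(t)-\xi(c)|>e$ at $\tau=\pm2e/\xi(c)$, and $\xi$ is monotone. ∎

A *model* is a function

$$f(x)=\sum_{i\in F}\psi_{c_i}(r_i(x))+\sum_{i\in U}\psi(r_i(x)),$$

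where $F,U$ partition $\{1,\dots,m\}$. A row $i\in F$ is *frozen at $c_i$*, and the rows in $U$ are *free*. Up to a constant, the first sum is a standard objective.

The *profile* $v_f(x)\in R^m$ has entries $\xi_{c_i}(r_i(x))$ for $i\in F$ and $\xi(r_i(x))$ for $i\in U$. If $x^*$ minimizes $f$, Lemma 1(a) gives

$$\|v_f(x)-v_f(x^*)\|^2\le f(x)-f(x^*). \tag{5}$$

Thus all minimizers have the same profile $v_f^*$. Let $M_f$ be its largest entry in $U$.

**Lemma 2.** *Let $g$ arise from $f$ by freezing each row $i$ of a nonempty set $J\subseteq U$ at $c_i$. Put $\sigma=\min_{i\in J}\xi(c_i)$. If $|v^*_{f,i}-\xi(c_i)|\le e\le\sigma/16$ for all $i\in J$, then*

$$\|v_g^*-v_f^*\|\le36\sqrt{|J|}\;e^2/\sigma.$$

**Proof.** Let $x^*$ minimize $f$, let $\hat x$ minimize $g$, and put $\Delta=v_g(x^*)-v_g^*$. Let $\tau_i$ correspond to $t=r_i(x^*)$ and $c=c_i$. By Lemma 1(c), $\xi(c_i)\tau_i^2\le4e^2/\sigma$. Using (5), convexity, $\nabla f(x^*)=0$ and Lemma 1(b), we get

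$$\|\Delta\|^2\le\langle\nabla g(x^*)-\nabla f(x^*),x^*-\hat x\rangle\le\sum_{i\in J}8\xi(c_i)\tau_i^2|\Delta_i|.$$

Hence $\|\Delta\|\le32\sqrt{|J|}\,e^2/\sigma$. Lemma 1(b) also gives $\|v_g(x^*)-v_f^*\|\le4\sqrt{|J|}\,e^2/\sigma$. ∎

Fix $N\ge2$ and $\omega\in R^N$. Call a positive number *simple* if it equals $P(\omega)/R(\omega)$, where $P$ and $R$ are integer polynomials, each of degree at most $N$ and with sum of absolute coefficients at most $2^N$. The next lemma adapts the polynomial counting that OpenAI (2026) applies to minors; see Li, Tang and Fang (2026, Section 4.2).

**Lemma 3.** *Let each of $\gamma_1,\dots,\gamma_T$ be a quotient of two simple numbers. If $\gamma_1\ge2$ and $\gamma_{k+1}\ge\gamma_k^2$, then $T=O(N\log N)$.*

**Proof.** Write $\gamma_k=P_k(\omega)/R_k(\omega)$, with degrees at most $2N$ and coefficient sums at most $4^N$. For $S\subseteq\{1,\dots,T\}$, put $H_S=\prod_{k\in S}P_k\prod_{k\notin S}R_k$.

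By induction, $\gamma_k\ge2\gamma_1\cdots\gamma_{k-1}$. So, in the binary order of the sets $S$, each number $H_S(\omega)/H_\varnothing(\omega)$ is at least twice its predecessor. The $2^{2^T}$ sums of subfamilies of the $H_S$ are therefore distinct polynomials.

Each such sum has degree at most $2NT$ and integer coefficients of absolute value at most $8^{NT}$. Counting these polynomials gives $2^T\le(3NT+2)(2NT+1)^N$. ∎

**Lemma 4.** *Let $t_0>0$ be unknown. Suppose that a query $t>0$ returns a simple number $t'$ with a correct answer "up" ($t\le t'\le t_0$) or "down" ($t_0\le t'\le t$). Then a number in $[t_0,2t_0]$ can be found with $O(N^2\log^2N)$ queries and arithmetic operations.*

**Proof.** Query 1. Passing to reciprocals if necessary, we obtain a simple $a\le t_0$.

A *run* from $a$ first queries $2a$. If the answer is "down", then $a\le t_0\le2a$ and we are done. Otherwise we receive $a_1\ge2a$. We then query $a_k^2/a$ for $k=1,2,\dots$, and call the returned number $a_{k+1}$ as long as the answer is "up". Lemma 3, applied to the quotients $a_k/a$, bounds the length of the run by $O(N\log N)$.

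When the query $a_k^2/a$ is answered "down", we start a new run from $a_k$. At this moment $t_0/a\ge2$ and $t_0/a\ge(t_0/a_k)^2$. Append $t_0$ to $\omega$, and apply Lemma 3 to the quotients $t_0/a$ of the completed runs, in reverse order. There are $O(N\log N)$ runs. ∎

## 3. Search method with special scale choice

The next procedure finds the magnitude of the largest violation. It then uses a piecewise linear approximation at that scale, as in Hochbaum and Shanthikumar (1990).

**Theorem 2.** *Let $Q,Z$ define a feasible standard program, let $r_1,\dots,r_k$ be affine, and let $z^*$ minimize $f=Q+\sum_i\psi(r_i)$ on $Z$. Put $M=\max_i\xi(r_i(z^*))$. For $0<\delta\le1$, one can compute $\hat M$ and $\tilde z\in Z$ with*

$$M\le\hat M\le12k^2M,\qquad f(\tilde z)\le f(z^*)+\delta^2M^2.$$

*The procedure calls an exact solver for standard programs with the same quadratic part as $Q$. The number and dimensions of these programs, and the number of other operations, are polynomial in the input dimensions and $1/\delta$, uniformly in $p$. No powers are used if $p=2$.*

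**Proof.** If $k=0$, one call suffices. Let $k\ge1$ and $s=\max\{p-1,1/(p-1)\}\ge1$.

*Step 1: a problem with one nonlinear term.* Let $\|\cdot\|_\circ$ be the maximum norm if $p\ge2$ and the $\ell_1$ norm if $p<2$. Let $\|\cdot\|_\bullet$ be its dual. The polyhedron

$$\hat Z=\{(z,\eta):z\in Z,\ \|r(z)_+\|_\circ\le\eta\}$$

has a short description with auxiliary variables. Let $(z^0,\eta_0)$ minimize $Q+\psi(\eta)$ on $\hat Z$. Put $\lambda_0=\psi'(\eta_0)$ and $y_i=\psi'(r_i(z^*))$.

By first-order optimality, $z^*$ minimizes $Q+\langle y,r\rangle$ on $Z$, and $(z^0,\eta_0)$ minimizes $Q+\lambda_0\eta$ on $\hat Z$. Testing each point in the other problem and adding, we get

$$\langle y,r(z^*)\rangle+\lambda_0\eta_0\le\eta_0\|y\|_\bullet+\lambda_0\|r(z^*)_+\|_\circ. \tag{6}$$

We have $\eta_0=0$ exactly when $\min_ZQ$ is attained at a point with $r\le0$, and two calls test this. In that case (6) gives $M=0$, and we return such a point with $\hat M=0$.

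Assume now that $\eta_0>0$. Put $u_i=r_i(z^*)_+/\eta_0$ if $p\ge2$, and $u_i=y_i/\lambda_0$ if $p<2$. Let $u=\max_iu_i$. In both cases $u^{s+1}=(M/\xi(\eta_0))^2$, and (6) becomes

$$1-u\le\sum_iu_i^s(1-u_i).$$

The function $h^s(1-h)$ increases on $[0,s/(s+1)]$ and is at most $1/(s+1)$ for all $h\ge0$. This gives two bounds.

- If $u\le s/(s+1)$, then $u^s\ge1/k$, so $u^{s+1}\ge k^{-2}$. Otherwise $u^{s+1}\ge1/4$.
- If $u\ge1+1/(s+1)$, then $(u^s-1)(u-1)\le(k-1)/(s+1)$ yields $u^s\le k$, so $u^{s+1}\le k^2$. Otherwise $u^{s+1}\le3$.

Therefore

$$\xi(\eta_0)/(2k)\le M\le2k\,\xi(\eta_0). \tag{7}$$

*Step 2: the search.* Let $G$ be the set of pairs $(\eta,\lambda)$ with $\lambda\ge0$ such that some $(z,\eta)$ minimizes $Q+\lambda\eta$ on $\hat Z$. Any two such pairs satisfy $(\eta-\eta')(\lambda-\lambda')\le0$. So $G$ is totally ordered by $\lambda-\eta$, and both coordinates are monotone in this order. The function $\lambda-\psi'(\eta)$ increases strictly along $G$ and vanishes at $(\eta_0,\lambda_0)$.

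Let $t$ denote the coordinate $\lambda$ if $p\ge2$ and the coordinate $\eta$ if $p<2$. Let $t_0$ be its value at $(\eta_0,\lambda_0)$. We implement the queries of Lemma 4.

For a given $\lambda$, minimize $Q+\lambda\eta$ on $\hat Z$. For a given $\eta$, minimize $Q$ subject to $\|r_+\|_\circ\le\eta$; the multiplier of this constraint is a suitable $\lambda$. If $\eta$ is below its least value on $\hat Z$, we instead return that value with the answer "up".

Consider the Karush–Kuhn–Tucker (KKT) system of $\min_{\hat Z}(Q+\lambda\eta)$, with $\lambda\ge0$ as a further unknown. Require equality in the constraints that are tight at the computed point, and set all other multipliers to zero. The result is a polyhedron. Its projection $S$ on the $(\eta,\lambda)$ plane is a convex subset of $G$ containing the queried point. Since $G$ has no interior, $S$ is a point, a segment, or a ray parallel to an axis.

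Two linear programs with objective $\lambda-\eta$ find the ends of $S$. Let $\omega$ list the coefficients of the KKT system, padded to a suitable polynomial length $N$. This list does not depend on the query. By Cramer's rule, the positive coordinates of the ends are simple, and so is the least value of $\eta$ if it is positive.

The signs of $\lambda-\psi'(\eta)$ at the ends, with limits taken for rays, show whether $(\eta_0,\lambda_0)\in S$. If not, the $t$-coordinate of the end nearest to $(\eta_0,\lambda_0)$ answers the query.

If $(\eta_0,\lambda_0)\in S$, we abandon the search and estimate $t_0$ directly. When $S$ is a point or is parallel to an axis, $t_0$ is explicit. Otherwise, let $\alpha>0$ be the intercept of its line on the $t$-axis. Then $h=t_0/\alpha\in(0,1)$ satisfies

$$h=T(h):=1-(h/\gamma)^{1/s}$$

for a known $\gamma>0$. Put $h_1=1/(2s)$. If $T(h_1)<h_1$, then $h<h_1$ and $h=\gamma(1-h)^s\in[\gamma/2,\gamma]$. Otherwise $h\ge h_1$, and

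$$0\le T(h_1)-h=(1-h)\big(1-(h_1/h)^{1/s}\big)\le s^{-1}\ln(h/h_1)\le2h.$$

In every case we obtain a number in $[t_0,3t_0]$ after polynomially many queries. Now $\xi(\eta_0)$ is a known multiple of a power of $t_0$ with exponent in $(0,1]$. So we obtain a number in $[\xi(\eta_0),3\xi(\eta_0)]$. By (7), multiplying it by $2k$ gives $\hat M$.

*Step 3: the approximate minimizer.* Take an integer $L\ge288k^5/\delta^2$. Define $t_j\ge0$ by $\xi(t_j)=j\hat M/L$ for $j=0,\dots,L$. Let $\tilde\psi$ be the maximum of the tangents of $\psi$ at these points.

On $(-\infty,0]$ we have $\tilde\psi=\psi$. On $[t_{j-1},t_j]$ we have

$$0\le\psi-\tilde\psi\le t_j^p-t_{j-1}^p\le2\hat M^2/L.$$

For $p\ge2$ this follows from the tangent at $t_{j-1}$. For $p<2$, the error of the tangent at $t_j$ is

$$\big(t^p+(p-1)t_j^p-pt\,t_j^{p-1}\big)/(p-1)\le t_j^p-t^p.$$

Let $\tilde z$ minimize $Q+\sum_i\tilde\psi(r_i)$ on $Z$ subject to $r_i\le t_L$ for all $i$. With auxiliary variables this is a standard program, and $z^*$ is feasible for it. Hence $f(\tilde z)-f(z^*)\le2k\hat M^2/L\le\delta^2M^2$. ∎

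When $Q$ is affine, Theorem 2 calls only linear programs. We use this case, with $p=2$, to build the solver needed in general. Progress is counted by events that the algorithm need not observe, an idea familiar from Vavasis and Ye (1996).

**Theorem 3.** *A standard program can be solved exactly, or found infeasible, in a number of operations polynomial in its dimensions and without powers.*

**Proof.** Theorem 1 tests feasibility. After splitting variables and halving the objective, a feasible program reads

$$\min\{\langle c,x\rangle+\tfrac12\|Cx\|^2:Bx\ge h,\ x\ge0\}.$$

Let $Y$ be the polyhedron of all nonnegative vectors

$$z=(x,\ \pi,\ C^TCx+c-B^T\pi,\ Bx-h).$$

Their coordinates form complementary pairs $\{j,j'\}$. Let $g(z)$ be the sum of $z_jz_{j'}$ over the pairs, and put $Pz=Cx$. Direct expansion gives

$$g(z-y)=\|P(z-y)\|^2\qquad(z,y\in Y). \tag{8}$$

We must find a point of $Y$ with $g=0$. Fix one such point $z^*$ for the analysis. Let $N$ bound both the number of coordinates and the number of rows of $P$. Below, $j$ ranges over paired coordinates. By (8),

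$$\|P(z-z^*)\|^2\le g(z)\qquad(z\in Y). \tag{9}$$

*Localization.* Given $\hat z\in Y$, we compute $\bar z\in Y$ and bounds $u_j^+$ such that

$$z_j^*\le u_j^+\le N\bar z_j,\qquad g(\bar z)\le g(\hat z)/(20N^2). \tag{10}$$

By (8), on $Y$ we have

$$g(z)+g(\hat z)=\sum_jz_j\hat z_{j'}+\|P(z-\hat z)\|^2.$$

The linear term is nonnegative, and each square has the form $t_+^2+(-t)_+^2$. Theorem 2 and (9) therefore give $\rho$ with

$$\|P(z^*-\hat z)\|_\infty\le\rho\le48N^2\sqrt{g(\hat z)}.$$

Replace each square by the maximum of its tangents at the multiples of $\rho/L$ in $[-\rho,\rho]$. This defines a convex piecewise linear function $\tilde g\le g$. The polyhedron

$$\Omega=\{z\in Y:\|P(z-\hat z)\|_\infty\le\rho,\ \tilde g(z)\le0\}$$

contains $z^*$. On it, $g\le N\rho^2/L^2\le g(\hat z)/(20N^2)$ for a suitable polynomial $L$. Let $u_j^+=\max_\Omega z_j$, and let $\bar z$ be the average of the maximizers. Then (10) holds.

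If some $z_j$ is unbounded on $\Omega$, then $z^*_{j'}=0$, because $g$ stays bounded along a nonnegative ray from $z^*$ on which $z_j$ grows. We then add the equation $z_{j'}=0$ to $Y$, remove this pair from the list of pairs, and start again. This preserves (8) and happens at most $N$ times.

*Phases.* One localization at any point of $Y$ gives initial bounds $u_j\ge z_j^*$. A phase begins with $I$ equal to the set of all paired coordinates. Each of its steps considers

$$\Phi(z,y)=\|P(y-z)\|^2+\sum_{j\in I}u_jy_{j'}$$

under the constraints

$$z,y\in Y,\qquad z_j\le u_j\ \ (j\in I),\qquad y_j\ge2z_j\ \ (j\notin I). \tag{11}$$

These constraints imply $g(z)\le\Phi(z,y)$. To see this, put $d=y-z$. The quantity $z_jz_{j'}-d_jd_{j'}$ is at most

- $0$, if neither index is in $I$;
- $z_j(z_{j'}+d_{j'})\le u_jy_{j'}$, if only $j$ is in $I$;
- $z_jy_{j'}+z_{j'}y_j\le u_jy_{j'}+u_{j'}y_j$, if both are in $I$.

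Summing over the pairs and using (8) proves the claim.

Theorem 2 with $\delta=1$ gives a pair satisfying (11) with $\Phi\le2\min\Phi$. Let $\hat z$ be its first member. If (11) is infeasible, take any $\hat z\in Y$. Stop if $g(\hat z)=0$.

Otherwise localize at $\hat z$, and delete from $I$ every $j$ with $u_j^+<u_j/(2N)$. If nothing is deleted, replace each $u_j$ by $\min\{u_j,u_j^+\}$ and end the phase. A phase thus has at most $N+1$ steps.

In the last step of a completed phase, $u_j\le2N^2\bar z_j$ for all $j\in I$. If $(z^*,\bar z)$ satisfied (11), then (9) and (10) would give

$$g(\hat z)\le2\Phi(z^*,\bar z)\le2(1+4N^2)\,g(\bar z)\le g(\hat z)/2,$$

which is impossible. So some $j\notin I$ has $\bar z_j<2z_j^*$, and hence $u_j^+<2Nz_j^*$. Since this $j$ was deleted earlier in the phase, its old bound satisfies $u_j>2Nz_j^*$.

Each completed phase therefore makes the inequality $u_j\le2Nz_j^*$ true for a new index, and it stays true. There are at most $N$ completed phases. ∎

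## 4. Algorithm for finding the $\ell_p$ pseudo-solution of (1)

Put $K=300m$ and $\theta=1/(8K)$. Apply Theorem 2 to a model $f$ with accuracy $\theta/2$, using Theorem 3 as the solver. By (5), the resulting point $x$ has profile error at most $\theta M_f/2$. Its largest free entry is then at least $M_f/2$, so

$$\|v_f(x)-v_f^*\|\le\theta\max_{i\in U}v_{f,i}(x). \tag{12}$$

We call this a *coarse solution* of $f$. It costs polynomially many operations in $m$ and $n$, uniformly in $p$. It also shows whether $M_f=0$, and in that case $x$ is an exact minimizer.

The first algorithm computes $v_f^*$ to high accuracy. It takes a Newton step on the rows known to be violated and treats the other rows coarsely. Either the error contracts quadratically, or a new violated row is recognized.

**Algorithm 1** (input: a model $f$ with $M_f>0$ and free set $U$, and $0<\delta\le1/4$)

**Initialization Step:** Let $v$ be the profile of a coarse solution of $f$. Put $e=\theta\max_{i\in U}v_i$.

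**Main Recursive Step:** Put $J=\{i\in U:v_i\ge Ke\}$ and $\sigma=\min_{i\in J}v_i$. Form a model $g$ from the input model $f$ by freezing each $i\in J$ at $v_i^{2/p}$. Let $v'$ be the profile of a coarse solution of $g$, and put

$$\mu=\max_{i\in U\setminus J}v_i',\qquad e'=36me^2/\sigma+\theta\mu.$$

Replace $(v,e)$ by $(v',e')$.

**Checking Step:** If $e\le\delta\max_{i\in U}v_i$, return $v$. Otherwise go back to the Main Recursive Step.

**Theorem 4.** *Algorithm 1 stops after $O(m\log\log(1/\delta))$ steps, and its output satisfies $\|v-v_f^*\|\le\delta\max_{i\in U}v_i$.*

**Proof.** We show by induction that $\|v-v_f^*\|\le e$ and $J\ne\varnothing$. Initially this follows from (12). In a step, Lemma 2 and (12) for $g$ give $\|v'-v_f^*\|\le e'$.

Since $\sigma\ge Ke$, we have $36me^2/\sigma\le e/8$. Also $\mu\le Ke+e+e'$. Hence $e'\le e/8+\theta(K+1)e+\theta e'$, which implies $e'\le e/2$. For $i\in J$ it follows that $v_i'\ge Ke-e-e'\ge Ke'$. So $J$ never loses an element.

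If $\theta\mu>36me^2/\sigma$, then $Ke'<2K\theta\mu<\mu$, and $J$ gains an element. Thus every step that leaves $J$ unchanged has $e'\le72me^2/\sigma$.

While $J$ is unchanged, so is $\sigma^*=\min_{i\in J}v^*_{f,i}$, and $|\sigma^*-\sigma|\le e\le\sigma/K$. The quantity $\beta=73me/\sigma^*$ therefore satisfies

$$\beta\le1/4,\qquad \beta'\le\beta^2.$$

After $O(\log\log(1/\delta))$ consecutive steps of this kind, $\beta\le\delta$. Then $e\le\delta\sigma$ and the algorithm stops. The set $J$ changes fewer than $m$ times. ∎

Algorithm 1 measures its error against the largest violation only. To obtain (3), we freeze that row permanently and pass to the next one, which may be smaller by an arbitrary factor. Settling one row per round follows the pattern of Tardos (1986).

**Algorithm 2** (input: $A,b,p,\varepsilon$)

**Initialization Step:** Keep a maximal independent set of columns of $A$, and set the other unknowns to zero. Put $\delta=\varepsilon/(50m)$. Let $f=\varphi_p/\nu$, with all rows free.

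**Checking Step:** Compute a coarse solution $x$ of $f$. If $M_f=0$, return $x$ and

$$w_i=\psi'_{c_i}(r_i(x))/\psi'(r_i(x))\ \ (i\in F),\qquad w_i=1\ \ (i\in U).$$

**Main Recursive Step:** Compute $v$ by Algorithm 1. Choose $i\in U$ with the largest $v_i$, and freeze this row of $f$ permanently at $c_i=v_i^{2/p}$. Go back to the Checking Step.

**Theorem 5.** *There is an absolute constant $\kappa$ such that, for all real $A,b$, all $1<p<\infty$ and all $0<\varepsilon\le1/4$, Algorithm 2 returns $x,w$ satisfying (3) in*

$$O\big(nm^2+m^\kappa\log\log(1/\varepsilon)\big)$$

*operations, real powers included. The implied constant is absolute. For $p=2$ it returns an exact pseudo-solution of (1) in $O(nm^2+m^\kappa)$ operations, without powers, on taking $\varepsilon=1/4$.*

**Proof.** Gaussian elimination costs $O(nm^2)$ and leaves at most $m$ unknowns. There are at most $m$ freezing rounds. By Theorem 4, they use $O(m^2\log\log(50m/\varepsilon))$ coarse solutions in total. This proves the operation count.

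Let $f_k$ be the model in round $k$, and let $\mu_k>0$ be the entry $v_i$ chosen in that round. Theorem 4 gives $|\mu_k-M_{f_k}|\le\delta\mu_k$. Lemma 2, with $e=\delta\mu_k$ and $\sigma=\mu_k$, gives

$$\|v^*_{f_{k+1}}-v^*_{f_k}\|\le36\delta^2\mu_k\le\delta\mu_k. \tag{13}$$

The free set shrinks, so $(1-\delta)\mu_{k+1}\le M_{f_{k+1}}\le(1+2\delta)\mu_k$. Consequently $\mu_l\le(1+4\delta)^m\mu_k\le2\mu_k$ for all $l\ge k$.

The returned point $x$ minimizes the final model exactly. Consider the row $i$ frozen in round $k$. Its final profile entry is $\mu_k(1+\tau_i)$, where $r_i(x)=c_i(1+2\tau_i/p)$. By Theorem 4 and (13),

$$\mu_k|\tau_i|\le\delta\mu_k+\sum_{l\ge k}\delta\mu_l\le3m\delta\mu_k.$$

Thus $|\tau_i|\le\varepsilon/16$. Lemma 1(b) now gives $r_i(x)>0$ and $|w_i-1|\le8\tau_i^2\le\varepsilon$.

By the choice of $w$, the gradient of $\sum_iw_i\psi(r_i)$ at $x$ equals the gradient of the final model, which is zero. Convexity gives (3).

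For $p=2$ we have $\psi_c(t)=t^2$, so all $w_i=1$, and every formula used is rational. ∎

**Corollary 1.** *The output of Algorithm 2 satisfies $\varphi_p(x)\le(1+3\varepsilon)\min\varphi_p$. If (1) is solvable, then $x$ solves it exactly. Otherwise $y_i=w_ir_i(x)_+^{p-1}$ satisfies $y\ge0$, $A^Ty=0$ and $\langle b,y\rangle<0$.*

**Proof.** By (3), $(1-\varepsilon)\varphi_p(x)\le(1+\varepsilon)\min\varphi_p$, which gives the first two claims. Stationarity gives $A^Ty=0$, and then $\langle b,y\rangle=-\sum_iw_ir_i(x)_+^p$. ∎

For integer data, the violated inequalities of the unweighted problem can be identified exactly.

**Corollary 2.** *Fix an integer $p\ge2$, and let $A,b$ have integer entries of at most $L\ge2$ bits, with $L$ given. The set of inequalities violated by the $\ell_p$ pseudo-solutions can be determined in $O(nm^2)+m^{O(1)}\log L$ operations.*

**Proof.** We may assume $n\le m$. By (5), all pseudo-solutions $x^*$ give the same vector $y=r(x^*)_+$. It is the only vector for which some $x$ satisfies

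$$y\ge0,\quad y\ge r(x),\quad y_i(y_i-r_i(x))=0\ \ \text{for all } i,\quad \sum_iy_i^{p-1}a_i=0.$$

Eliminating $O(m)$ existential quantifiers from this formula of fixed degree leaves univariate integer polynomials with coefficients of at most $B=L2^{O(m)}$ bits (Basu, Pollack and Roy, 2006, Theorem 14.16). Each $y_i$ is a root of a nonzero such polynomial. Hence $y_i=0$ or $2^{-B-1}\le y_i\le2^{B+1}$.

By (5) and Corollary 1, $|\xi(r_i(x))-\xi(y_i)|^2\le3\varepsilon m2^{p(B+1)}$. So some $\varepsilon$ with $\log\log(1/\varepsilon)=O(m+\log L)$ distinguishes the two cases. Repeated squaring produces this $\varepsilon$ and a separating threshold. ∎

## 5. Concluding remarks and appendix

The exponent $\kappa$ inherits the exponent 50 of Theorem 1, and we have not tried to minimize it. Within its neighbourhood, the method of Evtushenko, Szkatuła and Tretyakov (2021) remains cheaper for $p=2$. All our bounds count exact real operations, and we claim no bound on the bit length of intermediate numbers.

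For $p\ne2$, the output is exact only for the reweighted objective. The following example shows that, for $p=3$, the dependence on $\varepsilon$ in Theorem 5 has the best possible order. For this exponent, the powers used by Algorithm 2 reduce to square and cube roots.

**Theorem 6.** *Let $p=3$, and consider the system with residuals*

$$r_1=x_1,\quad r_2=1-2x_1+x_2,\quad r_3=2+x_1-2x_2,\quad r_4=x_2.$$

*Suppose an algorithm uses finitely many rational constants, arithmetic, comparisons, and real square and cube roots. If, given an integer $k\ge2$, it finds $x$ with $\varphi_3(x)\le(1+3\cdot2^{-2^k})\min\varphi_3$, then it performs $\Omega(k)$ operations.*

**Proof.** The residual vectors are exactly those with $\sum_ir_i=3$ and $r_3=5r_1+2r_2-4r_4$. A positive one is optimal if its squares form an arithmetic progression. By continuity, some $h>0$ satisfies

$$5+2\sqrt{1+h}=\sqrt{1+2h}+4\sqrt{1+3h}.$$

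So the unique optimal residual vector is a positive multiple of $(1,\sqrt{1+h},\sqrt{1+2h},\sqrt{1+3h})$.

At the optimum, put $s=(r_4-r_1)/(r_2-r_1)>0$. The relation $r_4^2=3r_2^2-2r_1^2$ gives $(s^2-3)(r_2/r_1-1)=6-2s$. Hence $r$ is proportional to

$$(s^2-3,\ \ s^2-2s+3,\ \ 11s^2-28s+3,\ \ -s^2+6s-3).$$

The relation $r_1^2-2r_2^2+r_3^2=0$, divided by $8s$, becomes

$$15s^3-76s^2+103s-18=0.$$

This cubic has no root modulo 7, so it is irreducible. Its signs at $0,1,5/2,3$ alternate, so it has three real roots. No root of such a cubic lies in a real radical extension of the rationals (the *casus irreducibilis*; see Isaacs, 1985).

For large $k$, let $\hat s$ be the same quotient evaluated at the output of the algorithm. Then $\hat s\ne s$, and (5) gives $|\hat s-s|=O(2^{-2^{k-1}})$.

We use the absolute logarithmic height (Bombieri and Gubler, 2006, Section 1.5). An arithmetic operation gives a height at most the sum of the heights of its arguments plus $\log2$, and a root does not increase the height. After $T$ operations, $\hat s-s$ therefore has height $H=O(2^T\log k)$ and degree $D\le3^{T+1}$. Liouville's inequality states that such a nonzero number has absolute value at least $\exp(-DH)$. Hence $6^T\log k=\Omega(2^k)$, and $T=\Omega(k)$. ∎
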